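# Certifying Density Evaluation in Two-Step Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step generative models fit an autoencoder, fit a density to its codes, and report the density of a datapoint through a change-of-variable formula. This formula has only been justified under perfect reconstruction, which is impossible when the data lies on a closed manifold whose dimension $d$ matches that of the codes. We ask what the formula reports when reconstruction is merely good. We prove that it can report anything: uniformly small changes to any autoencoder make it converge to any prescribed positive continuous function. We then show that one observable quantity rules this out. If the reconstruction error is small and the mean squared Frobenius norm of the autoencoder's Jacobian is close to $d$, then an accurate second step yields accurate densities. Our bound does not depend on the regularity of the networks, and as the reconstruction error vanishes, its constants depend neither on the manifold nor on any dimension. Finally, we prove that this certificate is attainable on every closed $d$-dimensional manifold if and only if $d\ge 4$. Contractive autoencoders thus provide correct density evaluation on all these manifolds, whatever their topology.

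## 1 Introduction

Suppose data is drawn from a distribution $\mathbb P^*$ with density $p^*$ on an unknown $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$. Loaiza-Ganem et al. (2022) showed that a $D$-dimensional model can achieve arbitrarily large likelihoods on such data without learning $\mathbb P^*$. Their remedy has two steps: train an encoder $g:\mathbb R^D\to\mathbb R^d$ and a decoder $G:\mathbb R^d\to\mathbb R^D$, and then fit a distribution $\mathbb P_Z$ with density $p_Z$ to the encoded data. A distinctive feature of their proposal is that it evaluates densities, even when $G$ comes from an implicit model, through the first of the formulas

$$p_{\rm dec}(x)=\frac{p_Z(g(x))}{\sqrt{\det J_G^\top J_G}},\qquad p_{\rm enc}(x)=p_Z(g(x))\sqrt{\det J_gJ_g^\top}. \tag{1}$$

Here the Jacobian $J_g$ is evaluated at $x$, and $J_G$ at $g(x)$. The second formula is the encoder-side counterpart of the first.

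Their two-step correctness theorem justifies $p_{\rm dec}$ when $G(g(x))=x$ on all of $\mathcal M$. Trained networks do not satisfy this condition exactly. If $\mathcal M$ is closed (compact and without boundary), invariance of domain shows that no continuous encoder can. The authors acknowledge the gap, suggest that training $g$ and $G$ to invert each other may keep the formula approximately right, and leave the role of topology open.

We therefore ask: *when is the density reported by an imperfect two-step model close to the true one, and can this be checked without knowing the manifold?*

We first show that reconstruction error is no guide. Every autoencoder is a uniform limit of autoencoders whose reported densities converge to an arbitrary function, even with a perfect second step. We call this phenomenon *density drift*.

Our second result is a certificate against drift. It adds a single number to the reconstruction error, namely $\mathbb E\|J_{G\circ g}\|_F^2-d$. Together with the error of the second step, these numbers bound the error of both formulas in (1). The bound is quadratically better for $p_{\rm enc}$ than for $p_{\rm dec}$.

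One might expect the certificate to be unattainable on closed manifolds, since the encoder has to tear $\mathcal M$, and tearing creates large derivatives. Our third result shows that this is true for curves and surfaces, depends on the manifold when $d=3$, and is false for every manifold of dimension at least four. In the latter case, adding a standard contractive penalty to the first step suffices for correct density evaluation.

## 2 Related Work and Motivation

**Guarantees for two-step models** Loaiza-Ganem et al. (2024) allow for imperfect reconstruction by interpreting two-step training as minimizing an upper bound on a Wasserstein distance. This controls samples, but not densities. The formula $p_{\rm dec}$ also underlies injective flows (Brehmer & Cranmer, 2020; Caterini et al., 2021), and Sorrenson et al. (2024) use the encoder's Jacobian in their training objective. Köthe (2023) reviews such formulas. We know of no earlier bound comparing either formula to $p^*$ for approximate autoencoders of unrestricted regularity.

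**Topology** Batson et al. (2021) study topological obstructions to autoencoding. Kvalheim & Sontag (2024) prove that reconstruction can be made accurate outside a set of small measure, while the worst-case error on a closed manifold is at least its reach. We need more than accuracy off a small set: derivatives must also converge in mean square, including the contribution of that set.

**Jacobian penalties** Rifai et al. (2011) penalize the Frobenius norm of the encoder's Jacobian. Alain & Bengio (2014) penalize that of the whole reconstruction map, which is the objective we use. That such Jacobians should reflect tangent spaces is a familiar idea. Bernstein & Kuleshov (2012) make tangent recovery an explicit goal, and Kharitenko et al. (2025) prove it for optimal denoisers. Correct densities also require that distinct datapoints rarely share a code, which does not follow from any pointwise statement about tangent spaces.

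**Tools** Our injectivity estimate is a vector-valued version of the argument of Ambrosio et al. (2018). Our construction for $d\ge4$ uses projections onto skeleta (Federer & Fleming, 1960), as in the approximation theory of Sobolev maps (Bethuel, 1991; Hang & Lin, 2003). Our obstruction for $d=3$ uses the generic-translation device of Hardt et al. (1986).

## 3 Density Drift

### 3.1 An Illustrative Example

Let $D=2$, and let $\mathbb P^*$ be a standard Gaussian on the horizontal axis. For $0\le a<1$ and $b\in\mathbb R$, take

$$g(x)=x_1+\tfrac an\sin(nx_1)+bx_2,\qquad G(z)=(z,0).$$

The decoder parameterizes the true manifold, the encoder is injective on it, and every datapoint is reconstructed to within $a/n$. If $p_Z$ is exactly the density of the codes, the generated distribution converges to $\mathbb P^*$ as $n\to\infty$. Nevertheless,

$$\frac{p_{\rm dec}(x)}{p^*(x)}=\frac1{1+a\cos nx_1},\qquad \frac{p_{\rm enc}(x)}{p^*(x)}=\sqrt{1+\frac{b^2}{(1+a\cos nx_1)^2}},$$

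so neither formula improves with $n$. Test likelihoods do not reveal the problem: for $a>0$ and large $n$, the expectation of $\log p_{\rm dec}$ exceeds that of $\log p^*$.

The Jacobian does reveal it, since $\mathbb E\|J_{G\circ g}\|_F^2-1\to a^2/2+b^2$. For small $a$ and $b$, the error of $p_{\rm dec}$ is of order $a$, and that of $p_{\rm enc}$ is of order $b^2$. We will see that these orders are the worst that can occur in general.

### 3.2 The Density Drift Theorem

From now on, $\mathcal M\subset\mathbb R^D$ is a smooth closed submanifold, possibly disconnected, with $1\le d<D$. The density $p^*$, taken with respect to the induced Riemannian measure, is smooth and positive, and expectations are over $X\sim\mathbb P^*$. An *autoencoder* is any pair of smooth maps $(g,G)$ as above. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

**Theorem 1 (Density Drift):** Let $(g,G)$ be an autoencoder, and let $q>0$ and $q'\ge p^*$ be continuous functions on $\mathcal M$. Then there exist autoencoders $(g_t,G_t)_{t=1}^\infty$ such that:

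1. $g_t\to g$ and $G_t\to G$ uniformly.
2. Each $(g_t)_\#\mathbb P^*$ has a Lebesgue density, and when it is used as $p_Z$:
   - (a) $p_{\rm dec}(X)\to q(X)$ in probability.
   - (b) $p_{\rm enc}(X)\to q'(X)$ in probability.

**Proof sketch:** We cover most of $\mathcal M$ with tiny cells, give each cell its own latent region, and reconstruct it as a dilated copy of itself. Dilation barely moves points, but it rescales the reported density by any desired factor. See App. A.2 for the full proof.

For Lipschitz networks, reconstruction losses, denoising losses, and the evidence lower bound are all continuous under uniform perturbations. Nearly optimizing any of them therefore implies nothing about $p_{\rm dec}$. The reported density can even rank datapoints in the reverse of their true order.

## 4 Fixing Density Drift

### 4.1 The Certification Theorem

Write $\varphi=G\circ g$, $J=J_\varphi$, and $r(x)=x-\varphi(x)$. We measure a two-step model through

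$$\varepsilon^2=\mathbb E|r(X)|^2,\qquad \Delta=\mathbb E\|J(X)\|^2-d,\qquad \eta=\sup_E\big|g_\#\mathbb P^*(E)-\mathbb P_Z(E)\big|.$$

The first two quantities are averages of computable functions of a datapoint. The third is the total variation error of the second step, which Pinsker's inequality bounds in terms of the KL divergence minimized by maximum-likelihood. Let $T(x)$ be the orthogonal projection matrix onto the tangent space of $\mathcal M$ at $x$.

**Definition 1 (Density Error):** For a function $\hat p$ on $\mathcal M$, let

$${\rm Err}(\hat p)=\mathbb E\min\left\{1,\left|\frac{\hat p(X)}{p^*(X)}-1\right|\right\},$$

where the integrand is $1$ wherever $\hat p$ is undefined.

This error tends to zero exactly when $\hat p(X)\to p^*(X)$ in probability.

**Theorem 2 (Certification):** There is an absolute constant $C$, and for every $\mathbb P^*$ a constant $B$, with the following property. For every autoencoder and every density $p_Z$, the number $\delta^2:=\Delta+B\varepsilon$ is nonnegative, and:

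1. $\mathbb E\|J(X)-T(X)\|^2\le\delta^2$.
2. The reported densities satisfy:
   - (a) ${\rm Err}(p_{\rm enc})\le C(\delta^2+\eta)$.
   - (b) ${\rm Err}(p_{\rm dec})\le C(\delta+\eta)$.

**Proof sketch:** Expanding $\|J-T\|^2$ leaves one term involving the unknown $T$. It is a divergence along $\mathcal M$, so its expectation is of order $\varepsilon$. This gives part 1. A maximal inequality for the diffusion semigroup of $\mathbb P^*$ then shows that $g$ is injective outside a set of probability $O(\delta^2)$, and we change variables on the remaining set. See App. A.3 for the full proof.

We now discuss the theorem.

**Uniformity** No bound on the size, Lipschitz constants, or higher derivatives of the networks is assumed. The geometry of the data enters only through $B$, which multiplies $\varepsilon$. As the reconstruction error vanishes, the guarantee becomes the same function of $\Delta$ and $\eta$ for all manifolds in all dimensions.

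**Which formula to use** The decoder formula responds at first order to stretching along $\mathcal M$. The encoder formula is unaffected by stretching, and responds only at second order to a tilt of the encoder. This explains the two exponents, which match those of Sec. 3.1, and it favours $p_{\rm enc}$ once $\Delta$ is small.

### 4.2 Gated Certificates

A model may be allowed to abstain on part of the data. Given a smooth *gate* $\chi:\mathbb R^D\to[0,1]$, let

$$\Delta_\chi=\mathbb E\Big[\chi^2(\|J\|^2-d)+4|\nabla\chi||r|+|\nabla\chi|^2|r|^2\Big]+\mathbb P^*(\chi<1),$$

which equals $\Delta$ when $\chi\equiv1$. We prove in App. A.3 that the nonnegativity of $\delta^2$ and part 2 of Theorem 2 remain true with $\Delta_\chi$ in place of $\Delta$.

Gated certificates are always attainable. Take finitely many disjoint compact sets of total probability close to one, each inside a chart, and translate the charts to have disjoint images. Near these sets, let $g$ be the chart composed with the nearest-point projection onto $\mathcal M$. Let $G$ invert the charts there, and cut it off so that $|G|\le\max_{x\in\mathcal M}|x|$. Finally, take $\chi=1$ on the compact sets, with $\chi|_{\mathcal M}$ supported where $r=0$ and $J=T$. Then $\varepsilon$ and $\Delta_\chi=\mathbb P^*(\chi<1)$ are both as small as desired.

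## 5 Towards Arbitrary Topologies

We now ask when the gate can be dispensed with, so that an ordinary contractive autoencoder suffices.

**Definition 2 (Certifiable Manifolds):** We call $\mathcal M$ *certifiable* if some sequence of autoencoders satisfies $\varepsilon\to0$ and $\Delta\to0$.

This property depends only on the diffeomorphism type of $\mathcal M$ (see App. A.4). The construction above does not establish it, because crossing a seam of width $w$ between two charts typically adds order $1/w$ to $\Delta$.

**Theorem 3 (Certifiable Topologies):**

1. If $d\ge4$, every closed manifold is certifiable.
2. If $d\le2$, no closed manifold is certifiable.
3. If $d=3$, the sphere is certifiable, but the rotation group $SO(3)$ is not.

**Proof sketch:** For part 1, we collapse each seam onto a fine two-dimensional grid. This costs a bounded amount per unit volume, so thin seams are cheap. The grid can be routed between the charts in latent space with no crossings if $d\ge5$, and with finitely many if $d=4$. Crossings can be repaired at negligible cost, because points have zero capacity in two dimensions. Part 2 follows from counting preimages, and the obstruction in part 3 from the absence of torsion in the first homology of open subsets of $\mathbb R^3$. See App. A.4 for the full proof.

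Combining Theorems 2 and 3 gives a correctness theorem with no assumption on reconstruction or topology.

**Corollary 1 (Contractive Two-Step Correctness):** Let $d\ge4$ and $\lambda,\gamma>0$. Suppose $(g,G)$ is within $\lambda\gamma$ of the infimum, over all autoencoders, of

$$\mathbb E\big[\,|G(g(X))-X|^2+\lambda\|J_{G\circ g}(X)\|^2\,\big].$$

Then

$${\rm Err}(p_{\rm enc})\le C(\gamma+B^2\lambda+\eta),\qquad {\rm Err}(p_{\rm dec})\le C\big(\sqrt{\gamma+B^2\lambda}+\eta\big),$$

and $G_\#\mathbb P_Z\to\mathbb P^*$ weakly as $\lambda,\gamma,\eta\to0$.

**Proof:** By Theorem 3 the infimum is at most $\lambda d$, so $\varepsilon^2+\lambda\Delta\le\lambda\gamma$. Hence

$$0\le\delta^2\le\gamma-\varepsilon^2/\lambda+B\varepsilon\le\gamma+B^2\lambda/4.$$

Theorem 2 now gives the density bounds. The same display gives $\varepsilon\le B\lambda+\sqrt{\lambda\gamma}$. Finally, $G_\#\mathbb P_Z$ is within $\eta$ of $\varphi_\#\mathbb P^*$ in total variation, and $\varphi_\#\mathbb P^*$ is within $\varepsilon$ of $\mathbb P^*$ in 2-Wasserstein distance. ∎

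By Sec. 4.2, the same proof works for every $d\ge1$ if the objective is replaced by $\varepsilon^2+\lambda\Delta_\chi$ and the gate is also trained.

**Unknown dimension** Suppose $d\ge 4$, but the latent dimension is some $k\neq d$. Identity (2) below shows that $\mathbb E\,{\rm tr}(TJ)\to d$ whenever $\varepsilon\to0$. If $k<d$, the inequality ${\rm tr}(TJ)\le\sqrt k\|J\|$ then gives $\liminf\mathbb E\|J\|^2\ge d^2/k>k$. If $k>d$, padding codes with zeros and repeating the proof of Corollary 1 shows that contractive training gives $\mathbb E\|J\|^2\to d<k$. The trained penalty thus also detects a misspecified latent dimension.

## 6 Conclusions, Scope, and Limitations

We showed that accurate reconstruction says nothing about the densities reported by a two-step model, and that one Jacobian statistic supplies the missing information. On manifolds of dimension at least four, penalizing this statistic gives correct densities regardless of topology.

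Our results are population-level statements about data lying exactly on a manifold, and we have not tested them experimentally. The certificate is sufficient but not necessary. In particular, parts 2 and 3 of Theorem 3 do not say that contractive training yields wrong densities in low dimensions. We have not optimized $C$, and $B$ is unknown in practice. Since $\|J\|$ can be very large on rare inputs, bounding $\Delta$ from a finite sample requires control of its tails, for example through a Lipschitz bound. We leave open the treatment of noisy data, the network size needed in Theorem 3, and the classification of certifiable three-manifolds.

## References

G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 2014.

L. Ambrosio, E. Bruè, and D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics*, 2018.

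D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

J. Batson, C. G. Haaf, Y. Kahn, and D. A. Roberts. Topological obstructions to autoencoding. *JHEP*, 2021.

A. Bernstein and A. Kuleshov. Tangent bundle manifold learning via Grassmann & Stiefel eigenmaps. arXiv preprint, 2012.

F. Bethuel. The approximation problem for Sobolev maps between two manifolds. *Acta Mathematica*, 1991.

J. Brehmer and K. Cranmer. Flows for simultaneous manifold learning and density estimation. *NeurIPS*, 2020.

A. L. Caterini, G. Loaiza-Ganem, G. Pleiss, and J. P. Cunningham. Rectangular flows for manifold learning. *NeurIPS*, 2021.

H. Federer and W. H. Fleming. Normal and integral currents. *Annals of Mathematics*, 1960.

F. Hang and F.-H. Lin. Topology of Sobolev mappings, II. *Acta Mathematica*, 2003.

R. Hardt, D. Kinderlehrer, and F.-H. Lin. Existence and partial regularity of static liquid crystal configurations. *Communications in Mathematical Physics*, 1986.

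A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

J. F. P. Hudson. *Piecewise Linear Topology*. Benjamin, 1969.

A. Kharitenko, Z. Shen, R. de Santi, N. He, and F. Dörfler. Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357, 2025.

U. Köthe. A review of change of variable formulas for generative modeling. arXiv:2308.02652, 2023.

M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? *TMLR*, 2024.

G. Loaiza-Ganem, B. L. Ross, J. C. Cresswell, and A. L. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.

G. Loaiza-Ganem, B. L. Ross, R. Hosseinzadeh, A. L. Caterini, and J. C. Cresswell. Deep generative models through the lens of the manifold hypothesis: A survey and new connections. *TMLR*, 2024.

S. Rifai, P. Vincent, X. Muller, X. Glorot, and Y. Bengio. Contractive auto-encoders: Explicit invariance during feature extraction. *ICML*, 2011.

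P. Sorrenson, F. Draxler, A. Rousselot, S. Hummerich, L. Zimmermann, and U. Köthe. Lifting architectural constraints of injective flows. *ICLR*, 2024.

E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 1997.

J. H. C. Whitehead. On $C^1$-complexes. *Annals of Mathematics*, 1940.

E. C. Zeeman. *Seminar on Combinatorial Topology*. IHÉS, 1963.

## A Proofs

### A.1 Preliminaries

Let $U(x)\in\mathbb R^{D\times d}$ have orthonormal columns spanning the tangent space, so that $T=UU^\top$. For a smooth $u:\mathcal M\to\mathbb R^D$, write $\nabla u$ for its differential along $\mathcal M$, and let ${\rm div}\,u={\rm tr}(TJ_u)$, computed with any smooth extension. Let $H$ be the mean curvature vector of $\mathcal M$ (the trace of the second fundamental form), and put $s^*=\nabla\log p^*+H$. The divergence theorem for submanifolds gives

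$$\mathbb E\,{\rm div}\,u=-\mathbb E\langle s^*,u\rangle. \tag{2}$$

For a map $f$, let ${\rm Jac}\,f=\det(U^\top J_f^\top J_fU)^{1/2}$, and define

$$\bar p(x)=p_Z(g(x))\,{\rm Jac}\,g(x).$$

Since $J_gU$ is square, ${\rm Jac}\,\varphi={\rm Jac}\,g\cdot\det(J_G^\top J_G)^{1/2}$. Wherever ${\rm Jac}\,\varphi>0$, we therefore have

$$p_{\rm dec}=\frac{\bar p}{{\rm Jac}\,\varphi},\qquad p_{\rm enc}=\frac{\bar p}{|\det V^\top U|}, \tag{3}$$

where the columns of $V\in\mathbb R^{D\times d}$ are an orthonormal basis of the row space of $J_g$.

**Lemma 1:** If $g$ is injective on a Borel set $A\subseteq\mathcal M$, then ${\rm Err}(\bar p)\le2\eta+3\mathbb P^*(A^c)$.

**Proof:** For Borel $E\subseteq A$, the area formula gives $\int_E\bar p=\mathbb P_Z(g(E))$. By injectivity,

$$\mathbb P^*(E)\le g_\#\mathbb P^*(g(E))\le\mathbb P^*(E)+\mathbb P^*(A^c).$$

Thus $|\int_E(\bar p-p^*)|\le\eta+\mathbb P^*(A^c)$. Apply this to the two subsets of $A$ on which $\bar p-p^*$ is positive and negative, and bound the integrand of ${\rm Err}$ by $1$ on $A^c$. ∎

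### A.2 Density Drift Theorem

Fix a large $t$. Choose finitely many disjoint nonempty compact sets $K_i\subset\mathcal M$ of diameter less than $1/t$, whose union $K$ has probability at least $1-1/t$, and pick $x_i\in K_i$. Take disjoint open neighbourhoods $O_i\supset K_i$ in $\mathcal M$ of diameter at most $2/t$. Each $O_i$ carries a chart $\psi_i$, a unit tangent field $v$, and a unit normal field $\nu$. After scaling and translating, the images $\psi_i(O_i)$ are disjoint and lie within $1/t$ of $g(x_i)$. Put

$$\lambda_i=\left(\frac{p^*(x_i)}{q(x_i)}\right)^{1/d},\qquad \beta_i=\left(\frac{q'(x_i)^2}{p^*(x_i)^2}-1\right)^{1/2}.$$

**Decoder.** Using cutoffs with values in $[0,1]$ supported in $\psi_i(O_i)$, interpolate between $G$ and the map

$$z\mapsto G(g(x_i))+\lambda_i\big(\psi_i^{-1}(z)-x_i\big),$$

so that the result $G_t$ equals this map near $\psi_i(K_i)$. The $\lambda_i$ are bounded independently of $t$, so $G_t\to G$ uniformly.

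**Encoder on $\mathcal M$.** In the same way, interpolate between $g|_{\mathcal M}$ and the $\psi_i$. This gives a smooth map $f_t:\mathcal M\to\mathbb R^d$ which equals $\psi_i$ near $K_i$ and is uniformly $o(1)$-close to $g$.

Let $\zeta\ge0$ be a smooth function on $\mathcal M$ vanishing exactly on $K$. Adding $\zeta\Lambda$ to $f_t$, where $\Lambda:\mathbb R^D\to\mathbb R^d$ is affine, changes neither its values nor its differential on $K$. At each $x\notin K$, the determinant of the new differential is a nonzero polynomial in $\Lambda$. By Fubini's theorem, some arbitrarily small $\Lambda$ makes the differential invertible almost everywhere. We make this replacement, after which $(f_t)_\#\mathbb P^*$ has a density by the area formula.

**Encoder off $\mathcal M$.** Let $\beta$ be a smooth function supported in $\bigcup_iO_i$ and equal to $\beta_i$ on $K_i$. For $x$ near $\mathcal M$, with nearest point $y\in\mathcal M$, set

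$$g_t(x)=f_t(y)+\beta(y)\langle\nu(y),x-y\rangle\,\nabla f_t(y)v(y).$$

Interpolate back to $g$ inside a sufficiently thin neighbourhood of $\mathcal M$. Then $g_t\to g$ uniformly, which proves part 1.

The map $g_t$ is injective on $K$ and $\eta=0$, so Lemma 1 gives $\bar p(X)\to p^*(X)$ in probability. On $K_i$ we have

$${\rm Jac}(G_t\circ g_t)=\lambda_i^d,\qquad \det J_{g_t}J_{g_t}^\top=(1+\beta_i^2)({\rm Jac}\,g_t)^2.$$

Hence $p_{\rm dec}=\bar p\,q(x_i)/p^*(x_i)$ and $p_{\rm enc}=\bar p\,q'(x_i)/p^*(x_i)$ on $K_i$. Uniform continuity of $q/p^*$ and $q'/p^*$ gives part 2. ∎

### A.3 Certification Theorem

In this section $C$ denotes absolute constants and $B'$ denotes constants depending only on $\mathbb P^*$. Both may change between lines. We begin with the injectivity estimate, whose main step (4) follows Ambrosio et al. (2018).

**Lemma 2:** For every smooth $u:\mathcal M\to\mathbb R^D$, the map $x\mapsto x-u(x)$ is injective on a Borel set $A$ with

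$$\mathbb P^*(A^c)\le C\,\mathbb E\|\nabla u\|^2+B'\,\mathbb E|u|^2.$$

**Proof:** Let $Lf={\rm div}(p^*\nabla f)/p^*$, and let $P_t=e^{tL}$ be the corresponding symmetric Markov semigroup. Choose $K>0$ with ${\rm Ric}-\nabla^2\log p^*\ge-K$, and write $d_{\mathcal M}$ for geodesic distance. We use three known results.

- *Gradient estimate* (Bakry et al., 2014, Ch. 3): $|\nabla P_tf|\le e^{Kt}P_t|\nabla f|$.
- *Harnack inequality* (Wang, 1997): for $f\ge0$ and $\alpha>1$,
$$(P_tf(y))^\alpha\le P_t(f^\alpha)(x)\exp\frac{\alpha K\,d_{\mathcal M}(x,y)^2}{2(\alpha-1)(1-e^{-2Kt})}.$$
- *Maximal inequality* (Stein, 1970): for $p>1$, the operator $f\mapsto\sup_tP_t|f|$ is bounded on $L^p(\mathbb P^*)$, with a constant depending only on $p$.

By compactness, there is $\ell\in(0,K^{-1/2}]$ such that $d_{\mathcal M}(x,y)\le2|x-y|$ whenever $x,y\in\mathcal M$ and $|x-y|\le\ell/2$. Let $w=(-L)^{1/2}u$, applied to each coordinate. This is a smooth map with $\mathbb E|w|^2=\mathbb E\|\nabla u\|^2$. Define

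$$m=\Big(\sup_tP_t\|\nabla u\|^{3/2}\Big)^{2/3}+\sup_tP_t|w|.$$

The maximal inequality with $p=4/3$ and $p=2$ gives $\mathbb E\,m^2\le C\,\mathbb E\|\nabla u\|^2$.

Suppose $0<d_{\mathcal M}(x,y)=\sqrt t\le\ell$. The gradient estimate and Minkowski's inequality give $\|\nabla P_tu\|\le e\,P_t\|\nabla u\|$. At every point of a minimizing geodesic from $x$ to $y$, the Harnack inequality with $\alpha=3/2$ bounds $P_t\|\nabla u\|$ by $Cm(x)$, since $Kt\le1$. Integrating along the geodesic,

$$|P_tu(x)-P_tu(y)|\le C\sqrt t\,m(x).$$

Next, let $k(s)=\pi^{-1/2}\big(s^{-1/2}-\mathbf 1_{s>t}(s-t)^{-1/2}\big)$. Direct integration gives

$$\int_0^\infty k(s)\sqrt b\,e^{-bs}\,{\rm d}s=1-e^{-bt}\quad(b\ge0),\qquad\int_0^\infty|k(s)|\,{\rm d}s=4\sqrt{t/\pi}.$$

By the spectral theorem, $u-P_tu=\int_0^\infty k(s)P_sw\,{\rm d}s$. Both sides are continuous, so $|u-P_tu|\le C\sqrt t\,m$ everywhere. Altogether, for an absolute constant $C_1$,

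$$|u(x)-u(y)|\le C_1\,d_{\mathcal M}(x,y)\big(m(x)+m(y)\big)\quad\text{whenever }d_{\mathcal M}(x,y)\le\ell. \tag{4}$$

Let $A=\{m<1/(4C_1)\}\cap\{|u|\le\ell/4\}$. Chebyshev's inequality gives the stated bound on $\mathbb P^*(A^c)$. If distinct $x,y\in A$ satisfied $x-u(x)=y-u(y)$, then $|x-y|=|u(x)-u(y)|\le\ell/2$. But then (4) would give $|u(x)-u(y)|<|x-y|$, a contradiction. ∎

We now prove Theorem 2 together with its gated version.

**Step 1: Tangent spaces.** Since ${\rm tr}(TJ)=d-{\rm div}\,r$, we have

$$\|J-T\|^2=\|J\|^2-d+2\,{\rm div}\,r.$$

Applying (2) to $\chi^2r$ gives

$$\mathbb E[\chi^2{\rm div}\,r]=-\mathbb E[\chi^2\langle s^*,r\rangle]-2\,\mathbb E[\chi\langle T\nabla\chi,r\rangle].$$

With $B_0=2(\mathbb E|s^*|^2)^{1/2}$, it follows that

$$\kappa^2:=\mathbb E\big[\chi^2\|J-T\|^2+|\nabla\chi|^2|r|^2\big]+\mathbb P^*(\chi<1)\le\Delta_\chi+B_0\varepsilon. \tag{5}$$

For $\chi\equiv1$ and any $B\ge B_0$, this is part 1.

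**Step 2: Injectivity.** Let $u=\chi r$ on $\mathcal M$. Since $\nabla r=(T-J)T$, we have $\mathbb E\|\nabla u\|^2\le2\kappa^2$ and $\mathbb E|u|^2\le\varepsilon^2$. Write $a=\|J-T\|$, and intersect the set from Lemma 2 with $\{\chi=1\}\cap\{a\le1/2\}$. The resulting set $A$ satisfies

$$\mathbb P^*(A^c)\le C\kappa^2+B'\varepsilon^2,\qquad\mathbb E[\mathbf 1_Aa^2]\le\kappa^2.$$

On $A$ we have $\varphi(x)=x-u(x)$, so $\varphi$ is injective there, and hence so is $g$. Lemma 1 gives

$${\rm Err}(\bar p)\le C(\kappa^2+\eta)+B'\varepsilon^2. \tag{6}$$

The singular values of $JU$ lie in $[1/2,3/2]$ on $A$, so (3) applies there.

**Step 3: The encoder formula.** Let $c_1,\dots,c_d\in[0,1]$ be the singular values of $V^\top U$. Because $J(I-VV^\top)=0$,

$$\sum_i(1-c_i^2)=\|T(I-VV^\top)\|^2=\|(T-J)(I-VV^\top)\|^2\le a^2.$$

Thus $\prod_ic_i^2\ge1-a^2$, and on $A$ we obtain

$$1\le|\det V^\top U|^{-1}\le1+a^2. \tag{7}$$

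**Step 4: The decoder formula.** Write $JU=U+R$, so that $\|R\|\le a$ and ${\rm tr}(U^\top R)=-{\rm div}\,r$. Then $U^\top J^\top JU=I+S$, where $S=U^\top R+R^\top U+R^\top R$. On $A$, the eigenvalues of $I+S$ are at least $1/4$ and $\|S\|\le3a$, so $|\log\det(I+S)-{\rm tr}\,S|\le Ca^2$. Moreover, $\nabla\chi=0$ wherever $\chi=1$, so ${\rm div}\,r={\rm div}\,u$ on $A$. Therefore

$$|\log{\rm Jac}\,\varphi|\le|{\rm div}\,u|+Ca^2\quad\text{on }A. \tag{8}$$

To bound the divergence without a dimensional factor, let $v=Tu$. Its weighted divergence is

$${\rm div}_*v:={\rm div}(p^*v)/p^*={\rm div}\,u+\langle s^*,u\rangle.$$

Writing $\nabla^{\mathcal M}$ for the covariant derivative, the Ricci identity gives

$${\rm div}_*\big(\nabla^{\mathcal M}_vv-v\,{\rm div}_*v\big)={\rm tr}\big[(\nabla^{\mathcal M}v)^2\big]+({\rm Ric}-\nabla^2\log p^*)(v,v)-({\rm div}_*v)^2.$$

The left side has mean zero, so $\mathbb E({\rm div}_*v)^2\le\mathbb E\|\nabla^{\mathcal M}v\|^2+B'\varepsilon^2$. Since $\|\nabla^{\mathcal M}v\|\le\|\nabla u\|+B'|u|$, we conclude that

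$$\mathbb E|{\rm div}\,u|\le\sqrt2\,\kappa+B'\varepsilon. \tag{9}$$

**Step 5: Conclusion.** The function $\theta(x)=\min\{1,|x-1|\}$ satisfies $\theta(xy)\le2\theta(x)+\theta(y)$ and $\theta(e^x)\le2|x|$. Combining (3) with (6)–(9) thus gives

$${\rm Err}(p_{\rm enc})\le C(\kappa^2+\eta)+B'\varepsilon^2,\qquad{\rm Err}(p_{\rm dec})\le C(\kappa+\kappa^2+\eta)+B'(\varepsilon+\varepsilon^2).$$

We may assume $B'\ge1$. Set $B=B_0+B'$, so that $\delta^2\ge\kappa^2+B'\varepsilon\ge0$ by (5). If $\delta\ge1$, part 2 is trivial. Otherwise $\kappa,\varepsilon\le1$, and part 2 follows from the last display. ∎

### A.4 Certifiable Topologies Theorem

In this section, constants may depend on $\mathcal M$. Let $\iota:\mathcal M\to\mathbb R^D$ be the inclusion, and let $H^1$ be the Sobolev space with squared norm $\int(|u|^2+\|\nabla u\|^2)$.

**Lemma 3:** The following are equivalent:

1. $\mathcal M$ is certifiable.
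2. $\iota$ is an $H^1$ limit of maps $G\circ g$ with $g:\mathcal M\to\mathbb R^d$ and $G:\mathbb R^d\to\mathbb R^D$ smooth.
3. The same holds with $g$ and $G$ Lipschitz.

These properties depend only on the diffeomorphism type of $\mathcal M$, and the decoders in 2 can be taken uniformly bounded.

**Proof:** Step 1 above gives $\mathbb E\|J-T\|^2=\Delta-2\,\mathbb E\langle s^*,r\rangle$, so 1 implies 2. Conversely, extend $g$ near $\mathcal M$ by composing it with the nearest-point projection. Then $J=JT$ on $\mathcal M$, so $\|J-T\|=\|\nabla(\varphi-\iota)\|$, and the same identity shows that 2 implies 1.

Cutting off $G$ away from $g(\mathcal M)$ shows that 2 implies 3. Now let $g$ and $G$ be Lipschitz, and let $G_j$ be mollifications of $G$. The maps $G_j\circ g$ are bounded in $H^1$ and converge uniformly to $G\circ g$, hence also weakly in $H^1$. By Mazur's lemma, convex combinations of them converge strongly. Each such combination has the form $\tilde G\circ g$ with $\tilde G$ smooth. For fixed $\tilde G$, we then approximate $g$ by smooth maps, uniformly and in $H^1$. So 3 implies 2.

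Finally, a diffeomorphism from $\mathcal M$ to another embedded manifold extends to a smooth compactly supported map $\Psi$ on $\mathbb R^D$, and composition with $\Psi$ is continuous on $H^1$. Replacing $G$ with $\Psi\circ G$, and $g$ with $g\circ(\Psi|_{\mathcal M})^{-1}$, proves the last two claims. ∎

#### Proof of part 1

**Step 1: A cubical model.** A smooth triangulation (Whitehead, 1940) makes $\mathcal M$ bi-Lipschitz equivalent to a union of $d$-dimensional faces of the standard simplex in some $\mathbb R^N$. The map $y\mapsto y/\max_iy_i$ turns this into a union $Q$ of $d$-dimensional faces of $[0,1]^N$. Let $h:Q\to\mathcal M$ be the resulting bi-Lipschitz homeomorphism.

For an integer $n\ge3$, put $Q_n=nQ$ and $h_n(y)=h(y/n)$. For a map $f$ on $Q_n$, the squared $H^1$ norm of $f\circ h_n^{-1}$ is comparable, uniformly in $n$, to

$$\|f\|_n^2=n^{-d}\int_{Q_n}\big(|f|^2+n^2\|\nabla f\|^2\big).$$

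By Lemma 3, it suffices to make $\|G\circ g-h_n\|_n$ arbitrarily small, for some $n$, using Lipschitz maps $g:Q_n\to\mathbb R^d$ and $G:\mathbb R^d\to\mathbb R^D$.

Call the $d$-dimensional faces that make up $Q_n$ *blocks*. The *core* of a block is the subcube on which all $d$ free coordinates lie in $[1,n-1]$. Different blocks have disjoint cores. The integer grid divides $Q_n$ into unit cubes, and only $O(n^{d-1})$ of them are not contained in cores. Let $\Sigma_2$ be the union of the grid cells of dimension at most two, and let $Y$ be the union of $\Sigma_2$ and the cores.

**Step 2: Collapsing the seams.** For $y\in Q_n$, define:

- $a(y)$ as the third smallest of the $N$ numbers $2\,{\rm dist}(y_i,\mathbb Z+\tfrac12)$.
- $b(y)$ as the $d$-th largest of the $N$ numbers $\min\{y_i,n-y_i\}$. This is the distance from $y$ to the boundary of its block.
- $\tau(y)=\max\big\{a(y),\min\{1,2b(y)-1\}\big\}$. This is a $2$-Lipschitz function with values in $[0,1]$.

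For $\tau\in(0,1]$, define the staircase function $\psi_\tau$ by

$$\psi_\tau\big(k+\tfrac12+\tfrac s2\big)=k+\tfrac12+\tfrac12\max\{-1,\min\{1,s/\tau\}\},\qquad k\in\mathbb Z,\ |s|\le1.$$

On $\{\tau>0\}$, set $\Pi(y)=(\psi_{\tau(y)}(y_i))_{i=1}^N$. This map sends each closed grid cell into itself. It is the identity on the cores, where $\tau=1$, and it is locally Lipschitz with $\|\nabla\Pi\|\le C/\tau$.

The image of $\Pi$ lies in $Y$. Indeed, if $\tau(y)=a(y)$, then all but at most two coordinates of $\Pi(y)$ are integers. Otherwise $b(y)\ge(1+\tau(y))/2$, so all free coordinates of $\Pi(y)$ lie in $[1,n-1]$.

In each unit cube, the set $\{a<s\}$ has volume at most $\binom d3s^3$ for $s\le1$. Since $\tau\ge a$, the set $\{\tau=0\}$ is null, and the integral of $\tau^{-2}$ over each unit cube is at most $C$. The map $h_n$ is $C/n$-Lipschitz, and $\Pi$ differs from the identity on only $O(n^{d-1})$ cubes. Taking derivatives on $\{\tau>0\}$, we obtain

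$$\|h_n\circ\Pi-h_n\|_n^2\le C/n. \tag{10}$$

We also need that, for every Borel function $f\ge0$,

$$\int_{\{\tau=a>0\}}\tau^{-2}\,f\circ\Pi\le C\int_{\Sigma_2}f, \tag{11}$$

where the right side is an integral with respect to area. To see this, work in one unit cube, and consider the region where $i$ and $j$ index the two coordinates closest to half-integers. There, $a$ depends only on the other coordinates. When those are fixed, $\Pi$ dilates the pair $(y_i,y_j)$ by the factor $1/a$ into a two-dimensional cell. The Jacobian of this dilation is $a^{-2}=\tau^{-2}$. Integrating over the other coordinates and summing over regions gives (11).

From now on $n$ is fixed, and constants may depend on it.

**Step 3: Placing $Y$ in latent space.** Map the cores isometrically to disjoint cubes in $\mathbb R^d$, and let $W$ be the complement of the interiors of these cubes. It is a connected and simply connected piecewise linear (PL) manifold with boundary.

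Let $Z$ be the union of the closed cells of $\Sigma_2$ that are not contained in a core, and let $Z_0$ be its intersection with the cores. Our map embeds $Z_0$ in $\partial W$. It extends continuously to a map $Z\to W$, because $\dim Z\le2$ and $W$ is simply connected.

We now use PL general position (Zeeman, 1963, Ch. 6; Hudson, 1969, Ch. IV) in the following form. Let $Z_0\subseteq Z$ be compact polyhedra with $\dim Z=k\le d$, and suppose a continuous map from $Z$ to a PL $d$-manifold $W$ restricts to a PL embedding $Z_0\to\partial W$. Then some PL map $Z\to W$ agrees with it on $Z_0$, sends $Z\setminus Z_0$ into the interior of $W$, and has a set of double points of dimension at most $2k-d$.

Here $2k-d\le0$, since $d\ge4$. We thus obtain a PL map $e:Y\to\mathbb R^d$ such that the set $F$ of points sharing their image with another point is finite and disjoint from the cores.

**Step 4: The decoder.** Choose a smooth $\zeta:\mathbb R^N\to[0,1]$ which vanishes near $F$ and equals $1$ on the cores. The area of $\Sigma_2$ in a ball of radius $s$ is $O(s^2)$, so a logarithmic cutoff makes

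$$\int_{\Sigma_2}\big(|1-\zeta|^2+|\nabla\zeta|^2\big)$$

as small as we wish. Let $\Phi=(\zeta h_n)\circ\Pi$. It differs from $h_n\circ\Pi$ only where $\tau=a$. By (11) and the bound $\|\nabla\Pi\|\le C/\tau$, we can choose $\zeta$ so that

$$\|\Phi-h_n\circ\Pi\|_n^2\le1/n. \tag{12}$$

The map $\zeta h_n$ is constant on the fibres of $e$, so $\zeta h_n=G\circ e$ on $Y$ for some $G:e(Y)\to\mathbb R^D$. This $G$ vanishes near $e(F)$. Away from $e(F)$, the inverse of $e$ is locally PL. Hence $G$ is locally Lipschitz on a compact set, and thus Lipschitz. Extend it to a Lipschitz map on $\mathbb R^d$.

**Step 5: The encoder.** Let $\omega:[0,\infty)\to[0,1]$ be Lipschitz, with $\omega=0$ on $[0,1/2]$ and $\omega=1$ on $[1,\infty)$. For small $s>0$, set

$$g=\omega(\tau/s)\cdot(e\circ\Pi),$$

with $g=0$ on $\{\tau=0\}$. This map is Lipschitz, with $|g|\le C$ and $\|\nabla g\|\le C/s$.

On $\{\tau\ge s\}$ we have $G\circ g=\Phi$. The remaining set has volume $O(s^3)$, and $\|\nabla(G\circ g)\|^2=O(s^{-2})$ on it, with constants independent of $s$. It therefore contributes $O(s)$ to $\|G\circ g-h_n\|_n^2$. Taking $s$ small and using (10) and (12), we obtain $\|G\circ g-h_n\|_n^2\le C/n$, with $C$ independent of $n$. ∎

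#### Proof of part 2

Suppose $d\le2$, and let $\varphi_t=G_t\circ g_t\to\iota$ in $H^1$, with $g_t$ and $G_t$ smooth. The Jacobian ${\rm Jac}$ is a continuous function of the differential with at most quadratic growth, so ${\rm Jac}\,\varphi_t\to1$ in $L^1$. By Lemma 2, $g_t$ is injective on a set $A_t$ whose complement has vanishing volume.

The map $g_t:\mathcal M\to\mathbb R^d$ is not surjective, so its degree modulo $2$ is zero. By Sard's theorem, almost every point of its image thus has at least two preimages. The area formula gives

$$\int_{\mathcal M}{\rm Jac}\,\varphi_t\ \ge\ 2\int_{g_t(A_t)}\sqrt{\det J_{G_t}^\top J_{G_t}}\ =\ 2\int_{A_t}{\rm Jac}\,\varphi_t.$$

In the limit, ${\rm vol}(\mathcal M)\ge2\,{\rm vol}(\mathcal M)$, a contradiction. ∎

#### Proof of part 3

**The sphere.** Fix $x_0\in S^3$, and let $G:\mathbb R^3\to S^3$ be the exponential map at $-x_0$. Its inverse $f$ on $S^3\setminus\{x_0\}$, with values in the ball of radius $\pi$, satisfies $\|\nabla f(x)\|\le C/|x-x_0|$. With $\omega$ as above, let $g(x)=\omega(|x-x_0|/s)f(x)$. Then $G\circ g=\iota$ outside a set of volume $O(s^3)$, and its derivative is $O(1/s)$ on that set. Hence $G\circ g\to\iota$ in $H^1$ as $s\to0$.

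**The rotation group.** Since $SO(3)$ is diffeomorphic to real projective $3$-space, Lemma 3 lets us take

$$\mathcal M=\{vv^\top:v\in S^3\}$$

inside the ten-dimensional space of symmetric $4\times4$ matrices. Suppose $\varphi_t=G_t\circ g_t\to\iota$ in $H^1$, with all maps smooth and the $G_t$ uniformly bounded.

Pass to a subsequence with summable squared errors. Averaging over $O(4)$ and using Fubini's theorem, we find a projective plane $S\subset\mathcal M$ and a projective line $\Gamma\subset S$ such that $\varphi_t\to\iota$ in both $H^1(S)$ and $H^1(\Gamma)$. In particular, the convergence is uniform on $\Gamma$.

Let $\Xi$ be the closed set of symmetric matrices whose largest eigenvalue is repeated. By Weyl's inequality, it lies at distance at least $1/2$ from $\mathcal M$. Outside $\Xi$, taking the top eigenprojection defines a continuous retraction $R$ onto $\mathcal M$.

Every element of $\Xi$ has the form $cP+A$, where $c\in\mathbb R$, $P$ is a rank-two orthogonal projection, and $A$ is symmetric with $AP=0$. These data have $1+4+3=8$ parameters. Each bounded part of $\Xi$ is therefore covered by a smooth image of a compact $8$-manifold with boundary.

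Let $S_t=\{x\in S:|\varphi_t(x)-x|\ge1/4\}$. If $|y|<1/8$ and $\varphi_t(x)-y\in\Xi$ for some $x\in S$, then $x\in S_t$, and $\varphi_t(x)-y$ lies in a fixed bounded part of $\Xi$. Applying the area formula to the map $(x,\xi)\mapsto\varphi_t(x)-\xi$, we see that the set of such $y$ has Lebesgue measure at most

$$C\int_{S_t}\|\nabla(\varphi_t|_S)\|^2.$$

This tends to zero, because the area of $S_t$ vanishes and the differentials converge in $L^2(S)$. For large $t$, we can thus choose $|y|<1/8$ such that $\varphi_t(S)-y$ avoids $\Xi$, and we may also assume $|\varphi_t-\iota|<1/4$ on $\Gamma$.

The open set $\Omega=\{z\in\mathbb R^3:G_t(z)-y\notin\Xi\}$ contains $g_t(S)$. On $\Gamma$, the straight-line homotopy from $\varphi_t-y$ to $\iota$ avoids $\Xi$. The continuous map $z\mapsto R(G_t(z)-y)$ from $\Omega$ to $\mathcal M$ therefore sends the loop $g_t|_\Gamma$ to a loop homotopic to $\Gamma$, which generates $H_1(\mathcal M;\mathbb Z)=\mathbb Z/2$. So $g_t|_\Gamma$ is nonzero in $H_1(\Omega;\mathbb Z)$. Twice this class is zero, since $2[\Gamma]=0$ in $H_1(S;\mathbb Z)$.

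However, Alexander duality shows that compact polyhedra in $\mathbb R^3$ have torsion-free first homology (Hatcher, 2002, Sec. 3.3). By taking direct limits, so do open subsets of $\mathbb R^3$. This contradiction completes the proof. ∎
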